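\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{main-theorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{corollary}{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\AF}{\mathsf{AF}}
\newcommand{\gate}{\mathrm{gate}}
\newcommand{\hub}{\mathrm{hub}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Prem}{\mathrm{Prem}}
\newcommand{\Up}{\mathrm{Up}}

\title{The Intuitionistic $\mu$-calculus' Alternation Hierarchy is Strict over $\mathsf{IS4}$ and Stops at the Alternation-Free Fragment over $\mathsf{IS5}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

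\begin{document}
\maketitle

\begin{abstract}
The intuitionistic $\mu$-calculus extends intuitionistic modal logic with least and greatest fixed points.
It is a fragment of the classical bimodal $\mu$-calculus, from which it inherits an alternation hierarchy.
In the classical unimodal setting, the hierarchy collapses to the alternation-free fragment over $\mathsf{S4}$ frames and to modal logic over $\mathsf{S5}$ frames.
We show that the intuitionistic hierarchy is strict over $\mathsf{IS4}$ frames, even over finite ones.
Over the class of all $\mathsf{IS5}$ frames, we show that every sentence is equivalent to an alternation-free one, and that this is optimal: the weak hierarchy inside the alternation-free fragment is strict.
As a consequence, we decide whether the alternation hierarchy is strict for each frame class of the intuitionistic modal cube.
\end{abstract}

\section{Introduction}
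The alternation hierarchy sorts the formulas of the modal $\mu$-calculus by how deeply their least and greatest fixed points depend on each other.
Over arbitrary Kripke frames it is strict \cite{bradfield}.
Alberucci and Facchini \cite{af} showed that it collapses to the alternation-free fragment over transitive frames, and to modal logic over $\mathsf{S5}$ frames.
Pacheco \cite{fusion} showed that a second, independent modality destroys these collapses: the hierarchy is strict over fusions such as $\mathsf{S4}\otimes\mathsf{S4}$ and $\mathsf{S4}\otimes\mathsf{S5}$.

Intuitionistic modal logic is a natural test of how far this strictness extends.
An $\mathsf{IS4}$ frame is an $\mathsf{S4}\otimes\mathsf{S4}$ frame whose relations $\preceq$ and $R$ are tied together by confluence conditions, and an $\mathsf{IS5}$ frame is an $\mathsf{S4}\otimes\mathsf{S5}$ frame of the same kind.
The language is also restricted, since its formulas define only $\preceq$-upward closed sets.
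In \cite[Section 7]{fusion}, $\mathsf{IS5}$ is presented as a case where these restrictions bring back the collapse to modal logic, on the basis of \cite{game}.
A note since added to \cite{game} reports counterexamples to the key lemma and announces, without giving the proof, that this collapse fails.
This leaves open whether the hierarchy is strict over $\mathsf{IS5}$ and, if it is not, where it stops.
We answer these questions for $\mathsf{IS5}$, $\mathsf{IS4}$, and their neighbours.

We measure an intuitionistic sentence by its classical bimodal translation, so that a $\mu$ in negative position counts as a $\nu$.
Besides the classes $\Sigma^\mu_n$ and $\Pi^\mu_n$ of the alternation hierarchy, we use the \emph{weak hierarchy} $\AF_0\subseteq\AF_1\subseteq\cdots$.
Here $\AF_n$ consists of the alternation-free sentences with at most $n$ nested blocks of fixed-point operators, each block of a single type.
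We write $\mathsf{IK4}$ and $\mathsf{IK5}$ for the frames where $R$ is transitive and Euclidean, respectively.

\begin{main-theorem}
Let $n\in\mathbb{N}$.
\begin{enumerate}
\item There is a $\Box$-free intuitionistic sentence $W_n\in\Sigma^\mu_{n+1}\cup\Pi^\mu_{n+1}$ which is equivalent to no bimodal sentence in $\Sigma^\mu_n\cup\Pi^\mu_n$ over finite $\mathsf{IS4}$ frames.
This remains true if $\preceq$ and $R$ are required to be partial orders whose chains have at most three worlds.
\item There is an intuitionistic sentence $\delta_n\in\AF_{n+1}$ which is equivalent to no bimodal sentence in $\AF_n$ over the class of all $\mathsf{IS5}$ frames.
\item Over $\mathsf{IK5}$ frames, and hence over $\mathsf{IS5}$ frames, every intuitionistic sentence is equivalent to an alternation-free intuitionistic sentence.
The same holds for $\Diamond$-free intuitionistic sentences over $\mathsf{IK4}$ frames.
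\end{enumerate}
\end{main-theorem}

\begin{corollary}
Choose any of the properties serial, reflexive, symmetric, transitive, and Euclidean, and let $\mathsf{F}$ be the class of intuitionistic modal frames whose relation $R$ has the chosen properties.
If they include Euclidean, or both symmetric and transitive, then over $\mathsf{F}$ the intuitionistic $\mu$-calculus collapses to its alternation-free fragment and its weak hierarchy is strict.
In all other cases its alternation hierarchy is strict over $\mathsf{F}$.
\end{corollary}

So the strictness over $\mathsf{S4}\otimes\mathsf{S4}$ survives both the confluence conditions and the intuitionistic language, while over $\mathsf{S4}\otimes\mathsf{S5}$ only the strictness of the weak hierarchy survives.
The case $n=0$ of Item~2 gives the non-collapse announced in \cite{game}, for which we claim no priority.
When $\preceq$ is the identity, $\Diamond$ is definable from $\Box$, and Item~3 gives back the collapse of \cite{af} over transitive frames.
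The strict cases of the Corollary where $R$ is symmetric are essentially due to D'Agostino and Lenzi \cite{dl}.

Both lower bounds use the diagonal argument on parity games of Arnold \cite{arnold}, a form of which is also used in \cite{fusion}.
The new part is the encoding of games.
The encodings of \cite{fusion} glue frames together freely, and in general respect neither confluence nor upward closure.
For $\mathsf{IS4}$, we let implication choose the moves of both players, and we obtain confluence from one extra world.
For $\mathsf{IS5}$, we encode weak parity games, which also witness the strictness of the classical weak hierarchy \cite{mostowski,arnold}.
Our worlds contain finite sets of positions, in the spirit of the inductively generated covers of formal topology \cite{cssv}.
For Item~3, we adapt the method by which Ghilardi, Gouveia, and Santocanale \cite{ggs} eliminate fixed points from intuitionistic propositional logic.
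In our setting the method removes the alternations, and Item~2 shows that it cannot remove more.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the definitions and states the known results we use.
Section~\ref{sec:diagonal} puts the diagonal argument in a form which applies to all our encodings.
We prove Item~1 in Section~\ref{sec:is4} and Item~2 in Section~\ref{sec:is5}.
Section~\ref{sec:upper} contains the proofs of Item~3 and the Corollary.
In Section~\ref{sec:cases}, we look at two variations on the $\mathsf{IS5}$ case.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Frames}
An \emph{(intuitionistic modal) frame} \cite{simpson} is a triple $\tuple{W,\preceq,R}$, where $\preceq$ is a preorder on $W$ and $R$ is a binary relation on $W$ such that:
\begin{itemize}
\item[(F)] if $w\preceq w'$ and $wRv$, then there is $v'$ with $v\preceq v'$ and $w'Rv'$;
\item[(B)] if $wRv$ and $v\preceq v'$, then there is $w'$ with $w\preceq w'$ and $w'Rv'$.
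\end{itemize}
It is an $\mathsf{IK4}$, $\mathsf{IS4}$, $\mathsf{IK5}$, or $\mathsf{IS5}$ frame if $R$ is transitive, a preorder, Euclidean, or an equivalence relation, respectively.
Recall that $R$ is Euclidean iff $wRu$ and $wRv$ imply $uRv$.
An \emph{upset} is a $\preceq$-upward closed set of worlds, and $\Up$ is the complete lattice of upsets.
A \emph{model} is a frame with a valuation assigning an upset to each propositional symbol.
In our constructions, symbols which are not mentioned are false everywhere.

The \emph{product} of a poset $A$ and a set $I$ is the $\mathsf{IS5}$ frame on $A\times I$ where $(a,y)\preceq(a',y')$ iff $a\leq a'$ and $y=y'$, and $(a,y)R(a',y')$ iff $a=a'$.

\paragraph{The two $\mu$-calculi}
\emph{Bimodal formulas} are built from literals $P$, $\neg P$, $\top$, $\bot$ and variables $X$ using $\land$, $\lor$, $\Box_\preceq$, $\Diamond_\preceq$, $\Box_R$, $\Diamond_R$, $\mu X$, and $\nu X$.
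They have the classical semantics \cite{bw}.
We write $\|\varphi\|$ for the value of $\varphi$, that is, the set of worlds where it holds, and $\eta$ for either of $\mu$ and $\nu$.
A \emph{sentence} is a formula without free variables.
The negation of a bimodal sentence is obtained by dualizing all its literals and operators.

\emph{Intuitionistic formulas} \cite{game,constructive} are given by
\[
\varphi:=P\mid X\mid\bot\mid\top\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\varphi\to\varphi\mid\Box\varphi\mid\Diamond\varphi\mid\mu X.\varphi\mid\nu X.\varphi.
\]
An occurrence of a subformula is \emph{positive} if it lies in the antecedent of an even number of implications, and \emph{negative} otherwise.
A variable is positive (negative) in $\varphi$ if all its free occurrences are.
We may form $\eta X.\varphi$ only if $X$ is positive in $\varphi$.
Bound variables are renamed apart, and substitution always avoids capture.

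The semantics is obtained by reading $\varphi\to\psi$, $\Box\varphi$, and $\Diamond\varphi$ as the classical
\[
\Box_\preceq(\neg\varphi\lor\psi),\qquad\Box_\preceq\Box_R\varphi,\qquad\Box_\preceq\Diamond_R\varphi.
\]
Free variables of intuitionistic formulas range over upsets, and then all values are upsets.
As $\Up$ is closed under unions and intersections, it does not matter whether fixed points are computed in $\Up$ or in the power set of $W$.
By (F), $\Diamond\varphi$ holds at $w$ iff $\varphi$ holds at some $R$-successor of $w$.

Pushing the negations inwards turns an intuitionistic sentence into a bimodal sentence, its \emph{translation}.
This exchanges $\mu$ and $\nu$ exactly at the negative occurrences.

\paragraph{Hierarchies}
The class $\Sigma^\mu_0=\Pi^\mu_0$ consists of the fixed-point-free bimodal formulas.
We get $\Sigma^\mu_{n+1}$ by closing $\Sigma^\mu_n\cup\Pi^\mu_n$ under $\land$, $\lor$, the modalities, substitution, and $\mu$.
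We get $\Pi^\mu_{n+1}$ in the same way with $\nu$ in place of $\mu$.

A bimodal sentence is \emph{alternation-free} if no $\mu$-bound variable is free in a subformula $\nu Y.\psi$, and no $\nu$-bound variable is free in a subformula $\mu Y.\psi$.
Let $\AF_0$ be the set of fixed-point-free sentences.
Let $\AF_{n+1}$ be the set of sentences obtained from a formula in $\Sigma^\mu_1\cup\Pi^\mu_1$ by substituting sentences in $\AF_n$ for its free variables.
The union of the $\AF_n$ is the set of alternation-free sentences.
Both $\AF_n$ and the set of sentences in $\Sigma^\mu_n\cup\Pi^\mu_n$ are closed under negation.

An intuitionistic sentence belongs to one of these classes iff its translation does.
Polarity has to be counted in this way, since classically $\nu X.\varphi(X)$ can always be written as $\neg\mu X.\neg\varphi(\neg X)$.
A hierarchy is \emph{strict} over a class of frames if, for all $n$, some intuitionistic sentence of level $n+1$ is equivalent over that class to no intuitionistic sentence of level $n$.

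\paragraph{Fixed points}
Monotone maps between complete lattices satisfy the following identities \cite[Chapter 1]{an}, \cite[Section 2]{ggs}:
\begin{align}
\eta x.f(x,x)&=\eta x.\eta x'.f(x',x),\tag{Diag}\\
\eta x.f(g(x))&=f(\eta y.g(f(y))).\tag{Roll}
\end{align}
We also use Beki\'c's principle, from the same sources.
It says that the least ($\eta=\mu$) or greatest ($\eta=\nu$) solution of a monotone system $y_i=h_i(y_1,\dots,y_k)$ can be computed as follows: for $i=1,\dots,k$ in turn, replace the current $i$th right-hand side $h$ by $\eta y_i.h$, and substitute this for $y_i$ in the other right-hand sides.

Let $f(X)$ be an intuitionistic formula without modalities or fixed-point operators.
Ruitenburg's theorem \cite{ruitenburg} says that the iterates $f^m(X)$ and $f^{m+2}(X)$ are intuitionistically equivalent for some $m$.
If $X$ is positive in $f$, it follows that $\mu X.f$ and $\nu X.f$ are equivalent to $f^m(\bot)$ and $f^m(\top)$ over all frames.

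\paragraph{Parity games}
An \emph{$n$-game} is a directed graph with a root, in which each vertex $v$ has an owner, $\exists$ or $\forall$, and a parity $\Omega(v)\in\{0,\dots,n\}$.
The owner of the current vertex chooses a successor, and loses if there is none.
An infinite play is won by $\exists$ iff the largest parity seen infinitely often is even.
From each vertex, one of the players has a winning strategy \cite{ej,bw}.
A player \emph{wins the game} if they win from the root.
The game is \emph{weak} if parities never increase along edges.
It is a \emph{tree game} if its vertices form a prefix-closed set of finite sequences, its root is the empty sequence $\varepsilon$, and the successors of a vertex are its one-element extensions in this set.

Let $\psi$ be a bimodal sentence and $M$ a model.
The \emph{evaluation game} has positions $\tuple{\theta,v}$, where $\theta$ is an occurrence of a subformula of $\psi$ and $v$ is a world.
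The player $\exists$ owns the disjunctions, diamonds, and false literals, and $\forall$ owns the other positions.
A move goes from a variable to its binder, or from a compound formula to an immediate subformula.
The world changes only at modalities, where it follows the corresponding relation.

\begin{proposition}
\label{prop:evaluation}
Let $\psi$ be a bimodal sentence in $\Sigma^\mu_n\cup\Pi^\mu_n$, respectively in $\AF_n$.
One can assign parities to the positions $\tuple{\theta,v}$, depending only on $\theta$, so that for every $M$ the evaluation game is an $n$-game, respectively a weak $n$-game, which $\exists$ wins from $\tuple{\psi,w}$ iff $M,w\models\psi$.
\end{proposition}
\begin{proof}
This is the usual game semantics, see \cite{an,bw}.
For $\AF_0$, use parity $0$ everywhere.
If $\psi\in\AF_{n+1}$ is obtained from $\varphi$ by substitution, use the induction hypothesis inside the substituted sentences.
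Give all other positions the odd element of $\{n,n+1\}$ if $\varphi\in\Sigma^\mu_1$, and the even element otherwise.
\end{proof}

\section{Winning region formulas and diagonalization}
\label{sec:diagonal}
Given fixed-point-free formulas $\blacklozenge X$ and $\blacksquare X$ whose only variable $X$ is positive, put
\[
W_n:=\eta X_n\dots\mu X_1\nu X_0.\bigvee_{j\leq n}\bigl[(P_j\land P_\exists\land\blacklozenge X_j)\lor(P_j\land P_\forall\land\blacksquare X_j)\bigr],
\]
where $X_j$ is bound by $\nu$ iff $j$ is even.
Then $W_n\in\Sigma^\mu_{n+1}\cup\Pi^\mu_{n+1}$.
Say that $\blacklozenge$ and $\blacksquare$ \emph{simulate} an $n$-game $G$ in a model $M$ if:
\begin{itemize}
\item the vertices of $G$ are worlds of $M$, and on them $P_\exists,P_\forall,P_0,\dots,P_n$ record the owner and the parity;
\item for each value of $X$ and each vertex $v$, the formula $\blacklozenge X$ holds at $v$ iff $X$ holds at some successor of $v$ in $G$, and $\blacksquare X$ holds at $v$ iff $X$ holds at all successors of $v$ in $G$.
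\end{itemize}

\begin{lemma}
\label{lem:simulate}
If $\blacklozenge$ and $\blacksquare$ simulate $G$ in $M$, then $W_n$ holds at a vertex $v$ iff $\exists$ wins $G$ from $v$.
\end{lemma}
\begin{proof}
When $M$ is the graph of $G$ and $\blacklozenge,\blacksquare$ are its classical modalities, this is the formula for the winning region of Emerson and Jutla \cite{ej}; see also \cite{bw}.
In general, intersecting with the set of vertices preserves arbitrary unions and intersections, and takes the value of the body of $W_n$ in $M$ to the value of the classical body in $G$.
By transfinite induction on approximants, it also commutes with each fixed-point operator of $W_n$, from the innermost to the outermost.
\end{proof}

For tree games, write $G\subseteq G'$ if each vertex of $G$ is a vertex of $G'$ with the same owner and parity.
For pointed models, write $(M,w)\subseteq(M',w')$ if $w=w'$ and $M$ is the restriction of $M'$ to a subset of its worlds.
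An \emph{encoding} of a class of tree games is a map $G\mapsto(M_G,w_G)$ into pointed models which preserves $\subseteq$ and unions of increasing sequences.

\begin{lemma}
\label{lem:diagonal}
Fix an encoding of all tree $n$-games, and a sentence $\chi$ such that $M_G,w_G\models\chi$ iff $\exists$ wins $G$.
For every bimodal sentence $\psi\in\Sigma^\mu_n\cup\Pi^\mu_n$, there is $G$ such that $\psi$ and $\chi$ disagree at $(M_G,w_G)$.
The same holds with weak tree $n$-games in place of tree $n$-games and $\AF_n$ in place of $\Sigma^\mu_n\cup\Pi^\mu_n$.
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:evaluation} to $\neg\psi$.
Given $(M,w)$, let $e(M,w)$ be the tree game whose vertices are the finite initial segments of plays starting at $\tuple{\neg\psi,w}$.
A non-empty sequence has the owner and parity of its last position.
The empty sequence, which has exactly one successor, has owner $\exists$ and parity $n$.
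Then $e(M,w)$ is in the encoded class, and $\exists$ wins it iff $M,w\not\models\psi$.
Whether a sequence is a vertex of $e(M,w)$, and if so its owner and parity, depend only on $w$ and the restriction of $M$ to the finitely many worlds in the sequence.
So $e$ preserves $\subseteq$ and unions of increasing sequences.

Let $G_0$ consist of $\varepsilon$ alone, with owner $\exists$ and parity $n$, and let $G_{i+1}=e(M_{G_i},w_{G_i})$.
We have $G_0\subseteq G_1$, and so $G_i\subseteq G_{i+1}$ for all $i$.
The union $G$ of the $G_i$ satisfies $G=e(M_G,w_G)$.
Therefore
\[
M_G,w_G\models\chi\iff\exists\text{ wins }G\iff\exists\text{ wins }e(M_G,w_G)\iff M_G,w_G\not\models\psi.\qedhere
\]
\end{proof}

\section{Strictness over $\mathsf{IS4}$}
\label{sec:is4}
Let $G$ be an $n$-game with root $r$, not necessarily a tree game.
For each vertex $v$ and each $i\in\{0,1\}$, the model $M_G$ has a \emph{position} $v_i$ and a \emph{gate} $\hat v_i$.
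It has one more world, the \emph{hub} $*$.
The relations $\preceq$ and $R$ are the least reflexive relations such that
\[
v_i\preceq\hat u_i\ \text{ if $u$ is a successor of $v$},\qquad
\hat u_i\mathrel{R}u_{1-i},\qquad
x\preceq *\ \text{ and }\ {*}\mathrel{R}x\ \text{ for all worlds $x$}.
\]
A move from $v$ to $u$ is thus a $\preceq$-step to a gate of $u$ followed by an $R$-step.
We put $w_G=r_0$.

\begin{lemma}
\label{lem:is4frame}
This is an $\mathsf{IS4}$ frame, and both relations are partial orders whose chains have at most three worlds.
\end{lemma}
\begin{proof}
The only way to make two consecutive non-reflexive $\preceq$-steps is position, gate, hub.
For $R$ it is hub, gate, position.
This gives transitivity, antisymmetry, and the bound on chains.
For (B), take $w'=*$.
For (F), suppose $w\preceq w'$ and $wRv$.
If $w'=w$, take $v'=v$.
If $w'=*$, take $v'=*$.
Otherwise $w$ is a position, so $v=w$, and we take $v'=w'$.
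\end{proof}

The symbol $\hub$ holds only at the hub, and $\gate$ holds at the gates and the hub.
For $i\in\{0,1\}$, the symbol $D_i$ holds at the hub and at all worlds with subscript $i$.
The symbols $P_\exists,P_\forall,P_0,\dots,P_n$ hold at all gates and at the hub, and at $v_i$ they record the owner and parity of $v$.
All these sets are upsets.
Define
\begin{align*}
\nxt(X)&:=\Diamond(D_0\land(\gate\lor X))\land\Diamond(D_1\land(\gate\lor X)),\\
\blacksquare X&:=\gate\to\nxt(X),\\
\blacklozenge X&:=(\nxt(X)\to\hub)\to\gate.
\end{align*}
The variable $X$ is positive in these formulas, and none of them contains $\Box$.
In this section, $W_n$ is built from them.

\begin{proposition}
\label{prop:is4correct}
$M_G,w_G\models W_n$ iff $\exists$ wins $G$.
\end{proposition}
\begin{proof}
Fix a value for $X$.
The formula $\nxt(X)$ holds at the hub.
It fails at $v_i$, since the only $R$-successor of $v_i$ is $v_i$, where $D_{1-i}$ fails.
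The $R$-successors of $\hat u_i$ are $\hat u_i$ and $u_{1-i}$.
The former witnesses the conjunct with $D_i$, and only the latter can witness the conjunct with $D_{1-i}$.
So $\nxt(X)$ holds at $\hat u_i$ iff $X$ holds at $u_{1-i}$.

It follows that $\blacksquare X$ holds at $v_i$ iff $X$ holds at $u_{1-i}$ for all successors $u$ of $v$.
Among the worlds above $v_i$, the symbol $\gate$ fails only at $v_i$ itself.
So $\blacklozenge X$ holds at $v_i$ iff $\nxt(X)\to\hub$ fails at $v_i$.
This happens iff $X$ holds at $u_{1-i}$ for some successor $u$ of $v$.

Thus $\blacklozenge$ and $\blacksquare$ simulate the game on the positions which has an edge from $v_i$ to $u_{1-i}$ whenever $u$ is a successor of $v$.
The plays of this game from $r_0$ are the plays of $G$ with alternating subscripts added.
Now apply Lemma~\ref{lem:simulate}.
\end{proof}

To pass to finite frames we use two theorems about the classical unimodal $\mu$-calculus.
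A class of pointed Kripke models which is definable in monadic second-order logic and closed under bisimulation is definable by a $\mu$-sentence \cite{jw}.
Every satisfiable $\mu$-sentence has a finite model \cite{kozen}.

\begin{lemma}
\label{lem:finite}
If a bimodal sentence $\theta$ holds at $(M_G,w_G)$ for some tree $n$-game $G$, then it does so for some finite $n$-game $G$.
\end{lemma}
\begin{proof}
View $n$-games as pointed unimodal Kripke models over $P_\exists,P_\forall,P_0,\dots,P_n$.
Let $\mathcal{C}$ be the class of pointed models whose part reachable from the point is an $n$-game $G$ with $M_G,w_G\models\theta$.
By hypothesis $\mathcal{C}$ is not empty.

The class $\mathcal{C}$ is definable in monadic second-order logic.
Indeed, reachability is definable in this logic, and so is the truth of $\theta$ in a bimodal model.
Moreover, a set of worlds of $M_G$ is coded by four sets of vertices and one truth value, and the relations and valuation of $M_G$ are first-order definable from $G$ under this coding.

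The class $\mathcal{C}$ is also closed under bisimulation.
Let $Z$ be a bisimulation between the reachable parts $G$ and $G'$ of two pointed models which relates their roots.
Relate $v_i$ to $v'_i$ and $\hat v_i$ to $\hat v'_i$ whenever $vZv'$, and relate the two hubs.
Every vertex of either game is related by $Z$ to a vertex of the other, which gives the back and forth conditions for $R$ at the hubs.
The conditions for the steps $v_i\preceq\hat u_i$ are those of $Z$, and the remaining conditions are immediate.
So $(M_G,w_G)$ and $(M_{G'},w_{G'})$ are bisimilar, and agree on $\theta$.

By the two theorems above, $\mathcal{C}$ has a finite member.
\end{proof}

\begin{proof}[Proof of Item 1 of the Main Theorem]
On tree $n$-games, the map $G\mapsto(M_G,w_G)$ is an encoding.
Let $\psi\in\Sigma^\mu_n\cup\Pi^\mu_n$ be a bimodal sentence.
By Proposition~\ref{prop:is4correct} and Lemma~\ref{lem:diagonal}, $\psi$ and $W_n$ disagree at some $(M_G,w_G)$.
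Their disagreement is expressed by a bimodal sentence, so by Lemma~\ref{lem:finite} we may take $G$ finite.
Then $M_G$ is finite, and its frame is of the required kind by Lemma~\ref{lem:is4frame}.
\end{proof}

\section{Strictness of the weak hierarchy over $\mathsf{IS5}$}
\label{sec:is5}
In an $\mathsf{IS5}$ model, a formula $\Diamond\varphi$ which holds at a world holds at everything reachable from it.
Winning regions of games are not inherited in this way.
We therefore work with the statement ``the finite set $S$ contains a winning vertex'', which is inherited by supersets of $S$.

Fix a weak tree $n$-game $G$ with set of vertices $N$.
Let $\pi_k$ be the player who loses an infinite play whose parity is eventually $k$.
That is, $\pi_k$ is $\exists$ for odd $k$ and $\forall$ for even $k$.
Put $\Win_{-1}=\emptyset$ and, for $0\leq k\leq n$,
\[
\Win_k=\{v\in N\mid\Omega(v)\leq k\text{ and $\pi_k$ wins from $v$}\}.
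\]
We first describe $\Win_k$ by inference rules.
A \emph{rule} is a pair $y=(v,u)\in N\times N$.
Its \emph{conclusion} is $c(y)=v$, and its set of \emph{$k$-premises} is
\[
\Prem_k(v,u)=\begin{cases}
\emptyset&\text{if }\Omega(v)<k;\\
\text{the set of successors of }v&\text{if $\Omega(v)=k$ and $\pi_k$ does not own $v$;}\\
\{u\}&\text{if $\Omega(v)=k$, $\pi_k$ owns $v$, and $u$ is a successor of $v$;}\\
\{v\}&\text{otherwise.}
\end{cases}
\]
The rules in the last case derive nothing new.
Call $A\subseteq N$ \emph{$k$-closed} if $c(y)\in A$ for every rule $y$ with $c(y)\notin\Win_{k-1}$ and $\Prem_k(y)\subseteq A$.

\begin{lemma}
\label{lem:rules}
$\Win_k$ is the least $k$-closed set.
\end{lemma}
\begin{proof}
By determinacy, a vertex of parity less than $k$ is in $\Win_k$ iff it is not in $\Win_{k-1}$.
With this, an inspection of the four cases shows that $\Win_k$ is $k$-closed.

Let $A$ be $k$-closed.
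No vertex of parity $k$ is in $\Win_{k-1}$.
Hence, at a vertex of parity $k$ outside $A$, all successors are outside $A$ if $\pi_k$ owns it, and some successor is outside $A$ otherwise.
Start a play at a vertex $v\notin A$ with $\Omega(v)\leq k$, and let the opponent of $\pi_k$ stay outside $A$ for as long as the parity is $k$.
Then $\pi_k$ gets stuck, or the parity is $k$ forever, or the play reaches a vertex outside $A$ of parity less than $k$.
Such a vertex is in $\Win_{k-1}$, as $A$ is $k$-closed.
In all three cases the opponent wins, so $v\notin\Win_k$.
\end{proof}

Order the pairs $(j,S)$, where $j\leq n$ and $S\subseteq N$ is finite, by
\[
(j,S)\leq(j',S')\quad\text{iff}\quad j'<j,\ \text{ or }\ j'=j\text{ and }S\subseteq S'.
\]
In this section, the frame of $M_G$ is the product of this poset with the set of rules.
We write its worlds as $(j,S,y)$ and call $j$ the \emph{level}; note that levels decrease along $\preceq$.
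For each $k\leq n$ we use symbols $\low_k$, $\con_k$, and $\pre_k$.
All three are true on levels $j<k$ and false on levels $j>k$.
At $(k,S,y)$:
\begin{itemize}
\item $\low_k$ is false;
\item $\con_k$ is true iff $c(y)\in S$;
\item $\pre_k$ is true iff $S$ meets $\Prem_k(y)$.
\end{itemize}
These symbols define upsets.
Put $w_G=(n,\{\varepsilon\},(\varepsilon,\varepsilon))$, and define sentences
\begin{align*}
\sigma_0&:=\top,\\
\delta_k&:=\mu X.\bigl(\low_k\lor\Diamond(\con_k\land\sigma_k\land(\pre_k\to X))\bigr),\\
\sigma_{k+1}&:=(\con_k\to\delta_k)\to\low_{k+1}.
\end{align*}
The translation of $\delta_0$ is in $\Sigma^\mu_1$.
That of $\delta_{k+1}$ is obtained by substituting the negated translation of $\delta_k$ into a $\Sigma^\mu_1$ formula.
So $\delta_k\in\AF_{k+1}$.

\begin{proposition}
\label{prop:is5correct}
For all $k\leq n$ and all worlds $(j,S,y)$ of $M_G$:
\begin{enumerate}
\item[(a)] if $j\geq k$, then $\sigma_k$ holds at $(j,S,y)$ iff $c(y)\notin\Win_{k-1}$;
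\item[(b)] $\delta_k$ holds at $(j,S,y)$ iff either $j<k$, or $j=k$ and $S$ meets $\Win_k$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $k=0$, (a) is trivial.
We show that (a) for $k$ implies (b) for $k$, which in turn implies (a) for $k+1$ when $k<n$.

Assume (a), and let $\Gamma$ be the operator whose least fixed point is $\|\delta_k\|$.
Every value of $\Gamma$ contains all worlds of level less than $k$.
It contains no world of level greater than $k$, since $R$ preserves levels and $\con_k$ fails there.
If the upset $A$ contains all worlds of level less than $k$, then $(k,S,y)\in\Gamma(A)$ iff
\begin{equation}
\label{eq:cover}
\begin{gathered}
\text{there is a rule $z$ with $c(z)\in S\setminus\Win_{k-1}$ such that}\\
\text{$(k,S',z)\in A$ for all finite $S'\supseteq S$ which meet $\Prem_k(z)$.}
\end{gathered}
\end{equation}

Let $A$ be the upset described on the right of (b).
Suppose $S$ misses $\Win_k$, and let $z$ be a rule with $c(z)\in S\setminus\Win_{k-1}$.
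As $\Win_k$ is $k$-closed and does not contain $c(z)$, some $u\in\Prem_k(z)$ is outside $\Win_k$.
The set $S'=S\cup\{u\}$ shows that $z$ does not witness \eqref{eq:cover}.
Hence $\Gamma(A)\subseteq A$, and so $\|\delta_k\|\subseteq A$.

Conversely, let $B$ be the set of vertices $v$ such that $\delta_k$ holds at all worlds $(k,S,y)$ with $v\in S$.
Suppose $c(z)\notin\Win_{k-1}$ and $\Prem_k(z)\subseteq B$.
Then, for every $S$ containing $c(z)$, the rule $z$ witnesses \eqref{eq:cover} with $\|\delta_k\|$ in place of $A$.
So $c(z)\in B$.
Thus $B$ is $k$-closed, and contains $\Win_k$ by Lemma~\ref{lem:rules}.
This proves (b).

Now let $j>k$.
The symbol $\con_k$ fails on levels greater than $k$, the sentence $\delta_k$ holds on levels less than $k$, and every world $(k,S',y)$ lies above $(j,S,y)$.
By (b), $\con_k\to\delta_k$ therefore holds at $(j,S,y)$ iff every finite set containing $c(y)$ meets $\Win_k$, that is, iff $c(y)\in\Win_k$.
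This condition does not depend on $j$ or $S$.
Since $\low_{k+1}$ fails exactly on the levels greater than $k$, the sentence $\sigma_{k+1}$ holds at $(j,S,y)$ iff $c(y)\notin\Win_k$.
\end{proof}

\begin{proof}[Proof of Item 2 of the Main Theorem]
If $G\subseteq G'$ and $(j,S,y)$ is a world of $M_G$, then $S\cap\Prem_k(y)$ is the same in the two games.
So $G\mapsto(M_G,w_G)$ preserves $\subseteq$.
It preserves unions of increasing sequences because each world mentions finitely many vertices.
It is therefore an encoding of the weak tree $n$-games.

By Proposition~\ref{prop:is5correct}, $M_G,w_G\models\delta_n$ iff $\pi_n$ wins $G$.
So Lemma~\ref{lem:diagonal} applies with $\chi$ the translation of $\delta_n$ if $n$ is odd, and with $\chi$ its negation if $n$ is even.
As $\AF_n$ is closed under negation, in both cases each sentence in $\AF_n$ disagrees with $\delta_n$ at some $(M_G,w_G)$.
\end{proof}

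\section{Finishing the proof of the Main Theorem}
\label{sec:upper}
All formulas in this section are intuitionistic.
We prove Item~3 in two steps.
We first move every fixed-point operator next to a modality, which can be done over all frames.
We then use the frame conditions to remove the alternations.

Say that $\varphi'$ \emph{replaces} $\varphi$ over a class of frames if:
\begin{itemize}
\item they have the same value in all models on these frames, for all values of the free variables;
\item every variable which is positive (negative) in $\varphi$ is positive (negative) in $\varphi'$;
\item $\varphi'$ is $\Diamond$-free if $\varphi$ is.
\end{itemize}
Replacing a subformula of a formula gives a well-formed replacement of the whole formula.

Call a formula \emph{headed} if it has the form $\eta_1X_1\dots\eta_mX_m.\triangle\theta$, where $m\geq0$ and $\triangle\in\{\Box,\Diamond\}$.
Call it \emph{normal} if all its fixed-point subformulas are headed.
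Substitution instances of headed formulas are headed, and substituting normal formulas into a normal formula gives a normal formula.

\begin{lemma}
\label{lem:normal}
Over all frames, every formula is replaced by a normal formula.
\end{lemma}
\begin{proof}
By induction, it suffices to treat $\eta X.\varphi$ with $\varphi$ normal.
Let $\theta_1(X),\dots,\theta_k(X)$ be the outermost occurrences of headed subformulas in $\varphi$.
Then $\varphi=f(X,\vec\theta(X))$, where $f(X,\vec Y)$ has no modalities or fixed-point operators, and each of the fresh variables $Y_i$ occurs once in $f$.
Let $s_i\in\{+,-\}$ be the polarity of $Y_i$ in $f$.
Then $X$ has polarity $s_i$ in $\theta_i$.

By Ruitenburg's theorem, $\eta X.f(X,\vec Y)$ is equivalent to a formula $F(\vec Y)$ obtained by iterating $f$ from $\bot$ or $\top$.
Since $X$ is positive in $f$, this is a replacement.
By (Diag), $\eta X.\varphi$ is equivalent to $\eta X.F(\vec\theta(X))$.

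Let $L_i$ be $\Up$ if $s_i=+$, and $\Up$ with the reverse order if $s_i=-$.
The maps $F\colon\prod_iL_i\to\Up$ and $\vec\theta\colon\Up\to\prod_iL_i$ are monotone.
By (Roll), the value of $\eta X.\varphi$ is obtained by applying $F$ to the least ($\eta=\mu$) or greatest ($\eta=\nu$) solution in $\prod_iL_i$ of the system
\[
Y_i=\theta_i(F(\vec Y)),\qquad i=1,\dots,k.
\]
Solve it by Beki\'c's principle.
In terms of $\Up$, this binds $Y_i$ by $\eta$ if $s_i=+$, and by the dual operator if $s_i=-$.

The right-hand sides are headed and normal at the start, and remain so at each step.
At the start, $Y_j$ has polarity $s_is_j$ in the $i$th right-hand side, and a variable of polarity $s$ in $\eta X.\varphi$ has polarity $s_is$ there.
Each step preserves these two facts as well.
In particular, $Y_i$ is positive in the $i$th right-hand side when it is bound.
Substituting the final right-hand sides into $F$ gives a normal replacement of $\eta X.\varphi$.
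\end{proof}

A set of worlds is \emph{stable} if it is closed under $\preceq$-successors and $R$-successors.
The restriction of a model to a stable set $U$ is again a model, and truth at worlds of $U$ is the same in both, by invariance under generated submodels.
In particular, the value of a formula on $U$ depends only on the values of its free variables on $U$.
We call this fact \emph{locality}.

For the next two lemmas and the proposition after them, we work in one of two settings: arbitrary formulas over $\mathsf{IS5}$ frames, or $\Diamond$-free formulas over $\mathsf{IK4}$ frames.

\begin{lemma}
\label{lem:stable}
In either setting, every value of a headed formula is stable.
\end{lemma}
\begin{proof}
All values are upsets, so we check closure under $R$.
Suppose $\Box\theta$ holds at $w$ and $wRv\preceq v'Ru$.
By (B) there is $w'$ with $w\preceq w'Rv'$, and $w'Ru$ by transitivity.
So $\theta$ holds at $u$, which shows that $\Box\theta$ holds at $v$.
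In an $\mathsf{IS5}$ model, the truth of $\Diamond\theta$ at a world depends only on the $R$-class of that world.
Finally, each value of $\eta X.\theta$ is a value of $\theta$.
\end{proof}

The following lemma is a version, for several variables and stable sets, of \cite[Proposition 9]{ggs}.

\begin{lemma}
\label{lem:descent}
Let $\vec H=(H_1,\dots,H_k)$ be headed formulas in which $Y_1,\dots,Y_k$ are positive, with $k\geq1$.
In either setting, the greatest solution of $\vec Y=\vec H(\vec Y)$ is the $k$th iterate $\vec H^k(\top,\dots,\top)$.
\end{lemma}
\begin{proof}
Fix a model and values for the other variables, and let $\vec A^m$ be the value of $\vec H^m(\top,\dots,\top)$.
These tuples decrease with $m$, and they bound every solution from above.
So it suffices to prove $\vec A^k=\vec A^{k+1}$.
Let $I_m(w)=\{i\mid w\in A^m_i\}$, and let $U_w$ be the least stable set containing $w$.
By Lemma~\ref{lem:stable}, $I_m(w)\subseteq I_m(v)$ for all $v\in U_w$.

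We show by induction on $m\geq1$ that, if $|I_m(w)|>k-m$, then $\vec A^{m-1}$ and $\vec A^m$ agree on $U_w$.
For $m=1$, all components of both tuples contain $U_w$.
Let $m>1$, and suppose $I_{m-1}(v)\neq I_m(v)$ for some $v\in U_w$.
Then $|I_{m-1}(v)|\geq|I_m(w)|+1>k-(m-1)$.
By the induction hypothesis, $\vec A^{m-2}$ and $\vec A^{m-1}$ agree on $U_v$.
By locality, so do $\vec A^{m-1}$ and $\vec A^m$, which contradicts the choice of $v$.

If $I_k(w)\neq\emptyset$, the case $m=k$ and locality give $I_{k+1}(w)=I_k(w)$.
If $I_k(w)=\emptyset$, this equality is trivial.
\end{proof}

Call a formula \emph{stratified} if it is normal, does not contain $\nu$, and, for each of its subformulas $\mu Z.\theta$, the variable $Z$ is not free in any fixed-point subformula occurring negatively in $\theta$.
Stratified formulas are closed under connectives, modalities, and substitution into each other.
A stratified sentence is alternation-free, because two of its operators have different types in the translation exactly when they occur with different polarities.

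\begin{proposition}
\label{prop:stratified}
In either setting, every normal formula is replaced by a stratified formula, which is headed if the original formula is.
\end{proposition}
\begin{proof}
We argue by induction on the formula.
The only non-trivial case is $\eta X.\theta$, where we may assume that $\theta$ is headed and stratified.
If $\eta=\nu$, then $\theta(\top)$ is a replacement, by Lemma~\ref{lem:descent} with $k=1$.

For $\eta=\mu$, we follow the pattern of \cite[Section 6]{ggs}.
Let $g_1(X),\dots,g_k(X)$ be the outermost ones among the negative occurrences of fixed-point subformulas in $\theta$.
If there are none, $\mu X.\theta$ is already stratified.
Otherwise, note that any binder $\mu Z$ of $\theta$ which encloses $g_i$ occurs positively in $\theta$.
So $g_i$ occurs negatively in the body of this binder, and $Z$ is not free in $g_i$, as $\theta$ is stratified.
We can therefore write
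\[
\theta=f(X,g_1(X),\dots,g_k(X))
\]
as a substitution, without capture, into a formula $f(X,\vec Y)$ with fresh variables $\vec Y$.
Each $Y_i$ is negative in $f$, and $X$ is positive in $f$ and negative in each $g_i$.

The formula $f$ is headed and normal, and all its fixed-point subformulas occur positively.
Hence
\[
F(\vec Y):=\mu X.f(X,\vec Y)
\]
is headed and stratified.
So are the formulas $H_i(\vec Y):=g_i(F(\vec Y))$, and the variables $\vec Y$ are positive in them.
Both $F$ and $\vec g$ are antitone.
Applying (Diag), then (Roll) with the order of $\Up^k$ reversed, and then Lemma~\ref{lem:descent}, we get
\[
\mu X.\theta\;=\;\mu X.F(\vec g(X))\;=\;F\bigl(\nu\vec Y.\vec H(\vec Y)\bigr)\;=\;F\bigl(\vec H^k(\top,\dots,\top)\bigr).
\]
The last formula is headed, and it is stratified because it is built from stratified formulas by substitution.
A variable of polarity $s$ in $\mu X.\theta$ has polarity $s$ in $F$, and polarity $-s$ in the $g_i$, in the $H_i$, and in the iterates of $\vec H$.
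So it has polarity $s$ in the last formula, which is therefore a replacement.
\end{proof}

\begin{proof}[Proof of Item 3 of the Main Theorem]
Lemma~\ref{lem:normal} and Proposition~\ref{prop:stratified} give the claim for $\mathsf{IS5}$ frames, and for $\Diamond$-free sentences over $\mathsf{IK4}$ frames.

It remains to treat $\mathsf{IK5}$.
By Lemma~\ref{lem:normal}, a sentence $\varphi$ is equivalent over all frames to a combination, by $\land$, $\lor$, and $\to$, of propositional symbols, constants, and headed sentences.
After unfolding their leading fixed-point operators, we may assume that the headed sentences have the form $\triangle\theta$ with $\theta$ a sentence.
Exchange each such $\theta$ for a stratified sentence $\theta'$ equivalent to it over $\mathsf{IS5}$ frames.
The result $\varphi'$ is stratified.

Consider an $\mathsf{IK5}$ model, and let $U$ be the set of worlds which have an $R$-predecessor.
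By (B), $U$ is stable.
As $R$ is Euclidean, it is reflexive on $U$, and hence an equivalence relation on $U$.
By locality, $\theta$ and $\theta'$ agree on $U$.
The value of $\triangle\theta$ depends only on the value of $\theta$ on $U$.
So $\varphi$ and $\varphi'$ agree on the whole model.
\end{proof}

\begin{proof}[Proof of the Corollary]
Symmetric transitive relations are Euclidean.
So in the first case $\mathsf{F}$ contains all $\mathsf{IS5}$ frames and consists of $\mathsf{IK5}$ frames, and Items~2 and~3 apply.
In the other cases, if symmetry is not chosen, then $\mathsf{F}$ contains all $\mathsf{IS4}$ frames and Item~1 applies.

If symmetry is chosen, then $\mathsf{F}$ contains all frames where $R$ is reflexive and symmetric; compare \cite{dl}.
Encode a tree $n$-game by taking its vertices as worlds, $\varepsilon$ as the point, the identity as $\preceq$, and the reflexive symmetric closure of the edge relation as $R$.
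Let $P_\exists,P_\forall,P_0,\dots,P_n$ record owners and parities.
For $i\in\mathbb{Z}/3$, let $D_i$ hold at the sequences of length $i$ modulo $3$.
The formulas
\[
\blacklozenge X:=\bigvee_i\bigl(D_i\land\Diamond(D_{i+1}\land X)\bigr),\qquad
\blacksquare X:=\bigvee_i\bigl(D_i\land\Box(D_{i+1}\to X)\bigr)
\]
simulate the game, and strictness follows from Lemmas~\ref{lem:simulate} and~\ref{lem:diagonal}.
\end{proof}

\section{Case studies over $\mathsf{IS5}$ frames}
\label{sec:cases}
We end by varying first the language and then the frames in our results on $\mathsf{IS5}$.

\paragraph{The full bimodal language}
The collapse in Item~3 needs the intuitionistic language.
Confluence and upward closed valuations alone do not cause it.

\begin{proposition}
For each $n$, some bimodal sentence in $\Sigma^\mu_{n+1}\cup\Pi^\mu_{n+1}$ is equivalent to no bimodal sentence in $\Sigma^\mu_n\cup\Pi^\mu_n$ over the class of all $\mathsf{IS5}$ frames.
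\end{proposition}
\begin{proof}
Given a tree $n$-game with set of vertices $N$, take the product of $N$, ordered by the prefix relation, with the set $N$.
The point is $(\varepsilon,\varepsilon)$.
At $(a,b)$, let $P_\exists,P_\forall,P_0,\dots,P_n$ record the owner and parity of $b$.
For $i\leq2$, let $A_i$ hold at $(a,b)$ iff $b$ is a prefix of $a$ and $|a|-|b|\geq i$.
This is an encoding.
Put $d(X):=\Diamond_R(A_0\land\neg A_1\land X)$, which holds at $(a,b)$ iff $X$ holds at $(a,a)$.
If we identify $v$ with $(v,v)$, then
\[
\blacklozenge X:=\Diamond_\preceq(A_1\land\neg A_2\land d(X)),\qquad
\blacksquare X:=\Box_\preceq(\neg A_1\lor A_2\lor d(X))
\]
simulate the game.
Apply Lemmas~\ref{lem:simulate} and~\ref{lem:diagonal}.
\end{proof}

\paragraph{Finite linear frames}
Our proof of Item~2 uses infinite frames with branching orders.
For the failure of the collapse to intuitionistic modal logic, finite chains are enough.
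The witness is $\delta_0$ without its redundant parts.

\begin{proposition}
Over products of finite chains with finite sets, $\delta:=\mu X.\Diamond(P\land(Q\to X))$ is equivalent to no fixed-point-free intuitionistic sentence.
\end{proposition}
\begin{proof}
Let $\varphi$ be a fixed-point-free intuitionistic sentence with $k$ subformulas of the form $\triangle\theta$, and let $I=\{0,\dots,k+1\}$.
For $J\subseteq I$, let $M_J$ be the product of the chain $I$ with the set $J$, where $P$ holds at $(a,y)$ iff $a\geq y$, and $Q$ holds iff $a>y$.
We call $a$ the row and $y$ the column of $(a,y)$.

In $M_I$, the sentence $\delta$ holds in every row $a$, by downward induction on $a$ with $(a,a)$ as the witness for $\Diamond$.
Now suppose $b\in I\setminus J$.
If $a\leq b$ and $P$ holds at a world $(a,y)$ of $M_J$, then $y<b$, and so $Q$ holds at $(b,y)\succeq(a,y)$.
Hence the union of the rows greater than $b$ is a prefixed point of the operator defining $\delta$ in $M_J$.
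So $\delta$ fails in row $0$ of $M_J$ whenever $J\neq I$.

We choose $J$ by looking at $M_I$.
Put $0$ in $J$.
For each subformula $\Diamond\theta$ of $\varphi$ which holds somewhere, take the least row $a$ where it holds, and add a column $y$ such that $\theta$ holds at $(a,y)$.
For each subformula $\Box\theta$ which fails somewhere, take the greatest row $a$ where it fails, and add a column $y$ such that $\theta$ fails at $(a,y)$.
As values are upsets, these columns provide witnesses in all rows where $\Diamond\theta$ holds or $\Box\theta$ fails.
By induction, every subformula of $\varphi$ has the same truth value in $M_I$ and $M_J$ at each world of $M_J$.
But $|J|\leq k+1<|I|$.
So $\delta$ distinguishes the two models at $(0,0)$, and $\varphi$ does not.
\end{proof}

We do not know whether the remaining levels can also be separated on finite frames.

\begin{problem}
Is the weak hierarchy of the intuitionistic $\mu$-calculus strict over finite $\mathsf{IS5}$ frames?
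\end{problem}

\end{document}
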